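# First-Best Rationing in Supply Chain Networks: Equilibrium, Truthfulness and Drawdown

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which rationing rule a supply chain network should use when prices and sourcing shares are fixed and every node can inflate its orders. We give a local rule, without transfers, under which a node may sell only to customers that inflate more than it does. Suppose that nodes earn a margin on sales, bear some cost for surplus and for accepted orders they fail to fill, and may place nominal orders above capacity. Then on every network, and after every capacity loss, pure Nash equilibria exist and all of them deliver as much as a fully informed planner. With orders confined to capacity, a fraction $1-\varepsilon$ is attainable. The classical remedies have no such guarantee. A group strategy-proof mechanism with truthful orders makes every supplier essential, and any local rule that never refuses an order it can fill loses a factor linear in the number of tiers on some network. We extend the rule to inventory drawdown, with equilibrium play at each instant, and to complementary inputs, with binding acceptances.

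## 1 Introduction

A rationed firm orders more than it needs, and its suppliers pass the inflated order on to their own suppliers. A few tiers upstream, an order that serves an empty market looks the same as an order that serves a buyer with other sources.

For a single supplier, uniform allocation makes truthful ordering optimal and uses the whole supply (Sprumont 1991; Cachon and Lariviere 1999). Sanabria (2026) formulates the shortage game on a general network, solves it under pro rata rationing, and asks which rules restore truthful ordering there. Behind that question is a second one: can any decentralized rule bring scarce goods to the markets that a planner would reach?

We answer both. Group strategy-proof truthful ordering is possible, but the loss of one minor supplier then shuts down every market downstream of it. The planner's outcome is attainable if order inflation is kept and made costly. Under our rule, a node that inflates more gains priority with its suppliers and loses the right to serve customers that inflate less. An intermediary therefore competes for supply only as hard as its marginal customer does.

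### 1.1 Contributions of the Paper

- **A local first-best rule.** Under the payoffs of Assumption 1, and with nominal orders allowed above capacity, every pure Nash equilibrium maximizes total deliveries. Equilibrium deliveries are unique, group strategy-proof in demands, and max-min fair up to a chosen tolerance. No coalition of nodes can make all its members better off. If demand can be met with slack, peak order inflation is arbitrarily close to the least that any plan requires (Theorem 1).
- **Limits of the classical remedies.** We characterize the deliveries that group strategy-proof mechanisms with truthful orders can achieve. We also show that every local non-wasteful rule can lose a factor approaching $n+1$ on $3n$ tiers (Theorem 3).
- **Drawdown.** If nodes play a Nash equilibrium at each instant, one rule is nearly optimal for all horizons in a prescribed range (Theorem 4).
- **Complementary inputs.** If accepted orders are binding, a version of the rule maximizes the value of final deliveries in Leontief networks with multiple sourcing (Theorem 5).

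### 1.2 Literature Review

Three streams of work are related to ours.

The first is capacity allocation. Lee et al. (1997) identify shortage gaming as a cause of the bullwhip effect, and Cachon and Lariviere (1999) show that truth-inducing rules need not be the best ones for a single supplier. Our model is that of Sanabria (2026). We reuse that paper's conservation argument for uniqueness, and our Lemma 6 parallels its monotonicity of receipts. Pichler and Farmer (2021) and Elliott and Jackson (2025) measure the output that mechanical rationing loses in production networks.

The second is mechanism design on networks. The egalitarian flow of Megiddo (1974) is group strategy-proof when a clearinghouse computes it (Chandramouli and Sethuraman 2011; see also Bochet et al. 2012). General Nash implementation uses global messages (Maskin 1999). Mechanisms for bandwidth use taxes (Heydaribeni and Anastasopoulos 2019) or artificial currency (Plaut 2019), and their players are end users. When the players are the intermediate nodes, efficient equilibria have been found alongside inefficient ones (Xi and Yeh 2007; Bertschinger et al. 2024). Here the intermediaries are players, each sends one number to its neighbors, and every pure equilibrium is efficient.

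The third is distributed flow control. Moving flow along differences of node labels is the idea of push–relabel (Goldberg and Tarjan 1988) and backpressure (Tassiulas and Ephremides 1992; Awerbuch and Leighton 1993). Our proof of optimality uses the label-gap argument of that literature, in which the nodes are obedient. Our acceptance formula is a smoothed form of the thin flows of Koch and Skutella (2011), and Theorem 4 is a strategic counterpart of the all-horizon routing of Hajek and Ogier (1984). What we add is that self-interested firms choose the right labels.

Section 2 sets up the model and the rule, Section 3 gives the main theorem, and Section 4 gives the negative results. Sections 5 and 6 treat inventories and complementary inputs. All proofs are in the appendices.

## 2 Model

### 2.1 Network and planner

There are $N$ nodes, with own-market demands $\alpha\ge0$ and capacities $C\ge0$. Node $j$ directs a share $p_{ij}\ge0$ of its order to node $i$. It produces the remaining share $p_{0j}:=1-\sum_{i\ge1}p_{ij}\ge0$ itself, and we treat this as a purchase from an outside source $0$. We assume $\rho(P)<1$ for $P=[p_{ij}]_{i,j\ge1}$. Cycles are allowed.

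An order $x_j\le C_j$ brings at most $p_{ij}x_j$ from $i$, so the link $(i,j)$ carries at most $a_{ij}:=p_{ij}C_j$. A *plan* consists of shipments $0\le f\le a$ and deliveries $0\le d\le\alpha$ with
$$\sum_{i\ge0}f_{ij}=d_j+\sum_k f_{jk}\qquad\text{for every node }j.$$
The plan *uses orders* $x\le C$ if $f_{ij}\le p_{ij}x_j$ for all $i\ge0$ and all $j$.

The *first best* $V^*$ is the maximum of $\mathbf 1^\top d$ over plans. By path decomposition, allowing disposal would not raise it, so it bounds the deliveries of every rationing rule.

For a set $B$ of nodes, write $d(B):=\sum_{j\in B}d_j$, and similarly for other vectors. Write $a(B):=\sum_{i\notin B,\,j\in B}a_{ij}$, where $i=0$ is included. Every plan has $d(B)\le a(B)$, and hence
$$V^*\le a(B)+\alpha(B^c).\tag{1}$$

### 2.2 The uphill rule

Fix base orders $b>0$, such as the pre-shock orders, market weights $w>0$, and a tolerance $\delta\in(0,1]$. Choose $H>0$ and $\Lambda$ so that, with $g:=\delta H$,
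$$C_j\le Hb_j,\qquad \Lambda\ge H+Ng+C_j/w_j\qquad\text{for all }j.\tag{2}$$
These conditions do not involve $\alpha$, and they remain true after any loss of capacity.

Node $j$ chooses a *level* $\ell_j\in[0,\Lambda]$, the factor by which it inflates its base order. Its nominal order is $b_j\ell_j$, and its effective order is $x_j=\min\{C_j,b_j\ell_j\}$. Its own production is $s_j(\ell_j):=p_{0j}x_j$.

**Definition 1 (Uphill rule).** Of the order $p_{ij}x_j$ of customer $j$, node $i$ accepts
$$A_{ij}(\ell):=p_{ij}\min\Big\{x_j,\ \frac{b_j(\ell_j-\ell_i)^+}{\delta}\Big\}.\tag{3}$$
From its own market it accepts $M_i(\ell_i):=\min\{\alpha_i,\ w_i(\Lambda-\ell_i)\}$. A node that cannot fill what it has accepted rations the accepted orders pro rata.

The accepted purchases and the requirement of node $j$ are
$$I_j(\ell):=s_j(\ell_j)+\sum_{i\ge1}A_{ij}(\ell),\qquad \lambda_j(\ell):=M_j(\ell_j)+\sum_kA_{jk}(\ell).$$
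Its physical receipts and its fill rate are
$$R_j=s_j+\sum_{i\ge1}\psi_iA_{ij},\qquad \psi_j=\min\{1,R_j/\lambda_j\},$$
with $\psi_j=1$ if $\lambda_j=0$. Its market receives $d_j=\psi_jM_j$. Goods move only to strictly higher levels, so these equations have a unique solution, found in increasing order of level.

**Assumption 1 (Payoffs).** The payoff of node $j$ is
$$\pi_j=m_j\min\{R_j,\lambda_j\}-L_j(R_j-\lambda_j),$$
where $m_j\ge0$, $L_j(0)=0$, and $L_j(u)>0$ for $u\ne0$.

This covers profit at fixed prices with an arbitrarily small goodwill cost on unfilled accepted orders. With $m_j=0$ it covers the Newsvendor cost of overage and underage, normalized to vanish at the requirement. The rule does not depend on $m$ or $L$. Throughout, Nash equilibria are in pure strategies.

Each market has single-peaked preferences over its deliveries, with peak $\alpha_j$. A map $\alpha\mapsto d(\alpha)$ is *group strategy-proof* if no set of markets can misreport their demands so that all are weakly better off and one is strictly better off.

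## 3 Equilibrium under the Uphill Rule

**Theorem 1 (First-best rationing).** Under Assumption 1 and (2), for every network and every $\alpha\ge0$:

(a) *Equilibrium.* A profile $\ell$ is a Nash equilibrium if and only if $I(\ell)=\lambda(\ell)$. Equilibria exist, and all have the same deliveries $d(\alpha)$. For small $\eta>0$, the local adjustment $\ell_j\leftarrow\ell_j+\eta(\lambda_j-I_j)$, run simultaneously from $\ell=0$, converges to an equilibrium.

(b) *Efficiency.* $\mathbf 1^\top d(\alpha)=V^*$.

(c) *Fairness.* Any plan that gives some market $j$ more than $d_j$ gives less than $d_k$ to some market $k$ with $d_k/w_k\le d_j/w_j+Ng$.

(d) *Coalitions.* At a Nash equilibrium, no set of nodes can change their levels so that all of them are strictly better off.

(e) *Demand revelation.* The map $\alpha\mapsto d(\alpha)$ is group strategy-proof.

(f) *Least inflation.* Suppose some plan serves all demand using orders with $x_j<C_j$ for every $j$. Let $h^*$ be the least value of $\max_jx_j/b_j$ over all orders used by plans that serve all demand. Then every equilibrium has $\max_j\ell_j\le(1+N\delta)h^*$.

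By (a), every accepted order is filled in equilibrium and nothing is left unsold. By (f), the rule causes almost no inflation in normal times: if the base orders serve all demand and lie below capacity, then $x\le(1+N\delta)b$. Pro rata rationing can behave very differently.

**Example 3.1 (Exponential inflation under pro rata rationing).** Producers $u_0,\dots,u_n$ have no markets. Retailer $v_k$, for $k=1,\dots,n$, has demand $2$ and capacity $3^n+1$, and sources half from $u_{k-1}$ and half from $u_k$. Base orders are $1$ at $u_0$ and $u_n$, and $2$ elsewhere. Producers have capacity $2$, except that a shock has cut $u_0$ to $1/2$.

All demand is served if $v_k$ takes $1/2$ from $u_{k-1}$ and $3/2$ from $u_k$, so $h^*\le3/2$. Shifting a further $k\epsilon$ to $u_k$, for small $\epsilon$, leaves slack everywhere. Under the uphill rule, therefore, no node inflates by more than $\frac32(1+N\delta)$.

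In a pro rata shortage equilibrium, a retailer that is not served in full orders its capacity. If all are served in full, induction from $v_1$ shows that $v_k$ gets at most $1/2$ from $u_{k-1}$ and at least $3/2$ from $u_k$. Proportionality then gives $x_{v_k}\ge3x_{v_{k+1}}$, and $x_{v_n}\ge3$. In both cases some order is at least $3^n$.

Theorem 1 uses nominal orders above capacity as signals. In the game of Sanabria (2026) the only action is $x_j\in[0,C_j]$. This restriction costs arbitrarily little.

**Corollary 2 (Orders only).** Let Assumption 1 hold and $C>0$. For every $\varepsilon\in(0,1)$ there is a local rule in which node $j$ chooses only $x_j\in[0,C_j]$, Nash equilibria exist, and every Nash equilibrium delivers at least $(1-\varepsilon)V^*$.

## 4 Truthful and Non-Wasteful Rules

The uphill rule tolerates inflated orders and obliges suppliers to refuse some orders. We now examine the rules that avoid one feature or the other.

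The truthful orders $q(\alpha)$ are the unique fixed point of the monotone contraction $q\mapsto(\alpha+Pq)\wedge C$ (Sanabria 2026, Theorem 1). A *mechanism with truthful orders* assigns to each reported $\alpha\ge0$ a plan for these demands that uses the orders $q(\alpha)$. It may be fully centralized.

A rule for the game with actions $x_j\in[0,C_j]$ is *non-wasteful* if each node $i$ ships $\min\{R_i,\alpha_i+(Px)_i\}$ in total and gives no claimant more than its claim. It is *local* if the division is a function of $R_i$, $\alpha_i$, $x_i$ and the orders of the customers of $i$. This function may depend on $i$, $P$ and $C$. Proportional, uniform, linear and fixed-priority allocation all qualify. For these rules we use the shortage equilibrium condition of Sanabria (2026):
$$R_j\le\alpha_j+(Px)_j,\quad\text{with equality if }x_j<C_j.\tag{4}$$

**Theorem 3 (Limits of the classical remedies).**

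(a) *Truthful orders.* Every group strategy-proof mechanism with truthful orders satisfies
$$(I-P)^{-1}d(\alpha)\le C\quad\text{for all }\alpha.\tag{5}$$
Conversely, if $r\ge0$ and $(I-P)^{-1}r\le C$, then the quotas $d(\alpha)=\alpha\wedge r$ are delivered by such a mechanism.

(b) *Non-wasteful rules.* For all $n\ge1$ and $K\ge2$ there is an acyclic network with $3n$ tiers and the following property. For every local non-wasteful rule there are demands for which $V^*\ge n+1$, while every profile satisfying (4) delivers at most $1+2n/K$.

(c) *Orders only.* On some three-node network, no rule in which a node's shipments depend only on $x\in[0,C]$ and its own demand attains $V^*$ for all demands.

Inequality (5) is the constraint of a Leontief economy in which each supplier provides a separate, indispensable input. Truthfulness thus turns substitutes into complements: if $C_i=0$, every market downstream of $i$ receives nothing. Consider a retailer with unit demand and capacity, and $n$ equal suppliers of unit capacity. If one supplier fails, the retailer receives $0$ under (5) and $1-1/n$ under the uphill rule. Both allocations are group strategy-proof in demands.

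## 5 Dynamic Model

Let node $j$ hold a stock $Z_j(0)\ge0$ when the shock occurs, and let all flows be rates. We add one provision to the rule: while node $j$ has stock, it releases it at rate
$$Z_j(0)\,(\ell_j-H)^+,$$
and this amount is added to $s_j(\ell_j)$. At each instant the nodes play a Nash equilibrium of the resulting game.

Let $V^*(T)$ be the largest cumulative delivery on $[0,T]$ for a planner who knows $T$, respects the link capacities and demand rates, and may store goods anywhere.

**Theorem 4 (Drawdown).** Under Assumption 1 and (2), stocks and deliveries do not depend on which equilibria are played. Stocks are piecewise linear with at most $N$ epochs. Simultaneously for all $T>0$ with $\Lambda\ge H+1/T+Ng+\max_j\alpha_j/w_j$,
$$\int_0^T\mathbf 1^\top d(t)\,dt\ \ge\ \frac{V^*(T)}{1+NgT}.$$

Given a bound on demand and a range $0<T_0\le T\le T_1$, a small $\delta$ and a large $\Lambda$ make the rule $(1-\varepsilon)$-optimal on the whole range. The duration of the disruption need not be known.

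## 6 Complementary Inputs

Now let node $j$ have a finite nonempty set $\mathcal K_j$ of inputs, with these sets disjoint across nodes. One unit of its output needs $\gamma_k>0$ units of each $k\in\mathcal K_j$. Input $k$ has sourcing shares $p_{ik}\ge0$, for $i=0,\dots,N$, which sum to one and satisfy $p_{jk}=0$. Put $a_{ik}:=p_{ik}\gamma_kC_j$.

A plan consists of $0\le f\le a$ and $0\le d\le\alpha$ with
$$\sum_{i\ge0}f_{ik}=\gamma_k\Big(d_j+\sum_{k'}f_{jk'}\Big)\qquad\text{for all }j\text{ and }k\in\mathcal K_j.\tag{6}$$
The planner maximizes $\nu^\top d$ for given values $\nu>0$.

Node $j$ chooses a level $r_k\ge0$ for each of its inputs. The rule sets its selling level to $\ell_j:=\sum_{k\in\mathcal K_j}\gamma_kr_k$, and $\ell_0:=0$. With $\phi(u):=\min\{1,u^+\}$, the accepted quantities are
$$A_{ik}=a_{ik}\,\phi(r_k-\ell_i),\qquad M_j=\min\{\alpha_j,\ C_j\,\phi(\Lambda\nu_j-\ell_j)\}.$$
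Write $I_k:=\sum_{i\ge0}A_{ik}$ and $\lambda_j:=M_j+\sum_kA_{jk}$.

**Assumption 2 (Binding acceptances).** Payoffs are evaluated at accepted quantities, as when a defaulting supplier must make its customer whole:
$$\pi_j=m_j\min\Big\{\lambda_j,\ \min_{k\in\mathcal K_j}I_k/\gamma_k\Big\}-L_j\big((I_k-\gamma_k\lambda_j)_{k\in\mathcal K_j}\big).$$
Here $m_j\ge0$, and $L_j$ is zero at the origin and positive elsewhere.

**Theorem 5 (Production networks).** Under Assumption 2, Nash equilibria exist, and they all have the same accepted quantities, which form a plan. There is a constant $\Lambda_0$, depending only on the set of links, $\gamma$ and $\nu$, such that for $\Lambda>\Lambda_0$ this plan maximizes $\nu^\top d$ for every $C\ge0$ and $\alpha\ge0$.

## 7 Conclusion

A network of self-interested firms can allocate a shortage as well as a planner, at fixed prices and with messages only between trading partners. Two lessons follow for the design of allocation rules.

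- **Truthful orders are the wrong target.** With fixed sourcing shares, inflation is how a buyer shifts to its healthy suppliers. Removing the incentive for it forces the Leontief bound (5).
- **Priority should have a cost.** When claiming priority upstream restricts sales downstream, intermediaries transmit the scarcity their customers face.

Appendix E records the scope of the results.

## References

Awerbuch, B. and T. Leighton (1993). A simple local-control approximation algorithm for multicommodity flow. *Proc. 34th FOCS*, 459–468.

Bertschinger, N., M. Hoefer and D. Schmand (2024). Flow allocation games. *Mathematics of Operations Research*. arXiv:1908.01714.

Bochet, O., R. İlkılıç, H. Moulin and J. Sethuraman (2012). Balancing supply and demand under bilateral constraints. *Theoretical Economics* 7(3), 395–423.

Cachon, G. P. and M. A. Lariviere (1999). Capacity choice and allocation: Strategic behavior and supply chain performance. *Management Science* 45(8), 1091–1108.

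Chandramouli, S. and J. Sethuraman (2011). Groupstrategyproofness of the egalitarian mechanism for constrained rationing problems. arXiv:1107.4566.

Elliott, M. and M. O. Jackson (2025). Supply chain disruptions, the structure of production networks, and the impact of globalization. arXiv:2511.03660.

Frank, M. and P. Wolfe (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 95–110.

Goldberg, A. V. and R. E. Tarjan (1988). A new approach to the maximum-flow problem. *Journal of the ACM* 35(4), 921–940.

Hajek, B. and R. G. Ogier (1984). Optimal dynamic routing in communication networks with continuous traffic. *Networks* 14(3), 457–487.

Heydaribeni, N. and A. Anastasopoulos (2019). Distributed mechanism design for network resource allocation problems. arXiv:1904.01222.

Koch, R. and M. Skutella (2011). Nash equilibria and the price of anarchy for flows over time. *Theory of Computing Systems* 49, 71–97.

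Lee, H. L., V. Padmanabhan and S. Whang (1997). Information distortion in a supply chain: The bullwhip effect. *Management Science* 43(4), 546–558.

Mangasarian, O. L. and R. R. Meyer (1979). Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization* 17(6), 745–752.

Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies* 66(1), 23–38.

Megiddo, N. (1974). Optimal flows in networks with multiple sources and sinks. *Mathematical Programming* 7, 97–107.

Pichler, A. and J. D. Farmer (2021). Simultaneous supply and demand constraints in input-output networks: The case of Covid-19 in Germany, Italy, and Spain. arXiv:2101.07818.

Plaut, B. (2019). Optimal Nash equilibria for bandwidth allocation. arXiv:1904.03322.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 104–127. University of North Carolina Press.

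Sanabria, E. (2026). Supply chain networks: Equilibrium, sensitivity, dynamics and shortage games. arXiv:2607.17491.

Sprumont, Y. (1991). The division problem with single-peaked preferences: A characterization of the uniform allocation rule. *Econometrica* 59(2), 509–519.

Tassiulas, L. and A. Ephremides (1992). Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37(12), 1936–1948.

Xi, Y. and E. M. Yeh (2007). Pricing, competition, and routing for selfish and strategic nodes in multi-hop relay networks. arXiv:0709.2721.

## A Proofs for Section 3

The accepted order $A_{ij}$ is Lipschitz, nondecreasing in $\ell_j$, nonincreasing in $\ell_i$, and zero unless $\ell_i<\ell_j$. Call $\ell$ *balanced* if $I(\ell)=\lambda(\ell)$.

Lemma 6 and the proof of Theorem 1(a) use only that each $s_j$ is Lipschitz and nondecreasing with $s_j(0)=0$. We apply them to other such functions in Corollary 2 and Theorem 4.

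### A.1 Two lemmas

**Lemma 6 (Monotone receipts).** For fixed levels of the other nodes, $R_j$ is continuous and nondecreasing in $\ell_j$.

*Proof.* Node $j$ receives only from nodes of lower level, and their receipts do not depend on what $j$ ships. So $R_j$ is unchanged if we suppose that $j$ ships nothing, and we do so.

The other nodes then form a fixed acyclic network. Node $i\neq j$ has fixed claims of total $c_i:=M_i+\sum_{k\ne j}A_{ik}$. It has one further claim $A_{ij}$, which is continuous and nondecreasing in $\ell_j$. If $c_i>0$, it fills the fixed claims at rate $\min\{1,R_i/(c_i+A_{ij})\}$. Its unsold quantity is $(R_i-c_i-A_{ij})^+$.

By induction in increasing order of level, the receipts of each $i\ne j$, its shipments on fixed claims and its unsold quantity are continuous and nonincreasing in $\ell_j$. Total shipments to $j$ equal the constant $\sum_{i\ne j}s_i$ minus the market deliveries and unsold quantities of the other nodes. They are therefore continuous and nondecreasing in $\ell_j$, and so is $s_j$. ∎

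**Lemma 7 (Gaps).**

(i) Given $\ell$, a node $j$ and $u>0$, there is a set $B\supseteq\{k:\ell_k\ge\ell_j\}$ whose levels are at least $\ell_j-Nu$ and exceed the level of every node outside $B$ by at least $u$.

(ii) Suppose the levels in a set $B$ are at least $H$ and exceed those outside $B$ by at least $g$. Then $s_k=a_{0k}$, $A_{ik}=a_{ik}$ and $A_{ki}=0$ for all $k\in B$ and all nodes $i\notin B$. If $\ell$ is also balanced, then $M(B)=a(B)$.

*Proof.* (i) There are only $N-1$ other nodes. So one of the open intervals $(\ell_j-(t+1)u,\ \ell_j-tu)$, for $t=0,\dots,N-1$, contains no level. Take $B=\{k:\ell_k\ge\ell_j-tu\}$.

(ii) Both $b_k\ell_k$ and $b_k(\ell_k-\ell_i)/\delta$ are at least $b_kH\ge C_k$, which gives the first claim. The second follows by summing $I_k=\lambda_k$ over $B$. ∎

### A.2 Proof of Theorem 1

(a) *Best responses.* Fix the other levels. By Lemma 6, $R_j$ is continuous and nondecreasing in $\ell_j$, and it vanishes at $0$. The requirement $\lambda_j$ is continuous and nonincreasing, and it vanishes at $\Lambda$. Hence $R_j=\lambda_j$ at some level.

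Every such level maximizes $\min\{R_j,\lambda_j\}$, since lowering the level cannot raise $R_j$ and raising it cannot raise $\lambda_j$. All other levels have $L_j>0$. So the best responses are exactly the levels with $R_j=\lambda_j$.

If $R=\lambda$, then $\psi=\mathbf 1$ and $I=R=\lambda$. If $I=\lambda$, induction in increasing order of level gives $\psi=\mathbf 1$ and $R=\lambda$. Thus the Nash equilibria are the balanced profiles, and they have $d_j=M_j(\ell_j)$.

*Existence.* The function $E_j:=\lambda_j-I_j$ is Lipschitz, and it is nondecreasing in $\ell_i$ for $i\ne j$. For small $\eta$, the map $G(\ell):=\ell+\eta E(\ell)$ is therefore order-preserving. Since $E(0)\ge0\ge E(\Lambda\mathbf 1)$, it maps $[0,\Lambda]^N$ into itself. From any $\ell$ with $E(\ell)\ge0$, its iterates increase to a balanced profile. From $0$ they increase to the least balanced profile $\underline\ell$.

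*Uniqueness.* Summing the balance equations gives $\sum_jM_j=\sum_js_j$. So for any balanced $\ell$,
$$\sum_jM_j(\ell_j)=\sum_js_j(\ell_j)\ge\sum_js_j(\underline\ell_j)=\sum_jM_j(\underline\ell_j)\ge\sum_jM_j(\ell_j).$$
Both inequalities hold term by term. Hence each $M_j$ and each $s_j$ takes the same value in all equilibria.

(b) and (c). Call $j$ *short* if $d_j<\alpha_j$. A short node has $w_j(\Lambda-\ell_j)=d_j\le I_j\le C_j$, so $\ell_j\ge H+Ng$ by (2). Lemma 7 with $u=g$ gives a set $B\supseteq\{k:\ell_k\ge\ell_j\}$ with $d(B)=a(B)$ and all levels at least $\ell_j-Ng$.

If no node is short, (b) is immediate. Otherwise let $j$ be a short node of least level. Then $B$ contains every short node, so $\mathbf 1^\top d=a(B)+\alpha(B^c)\ge V^*$ by (1). The equilibrium flows form a plan, so equality holds.

For (c), let a plan have $d'_j>d_j$. Then $j$ is short, and its set $B$ has $d'(B)\le a(B)=d(B)$. Some $k\in B$ therefore has $d'_k<d_k$. For this node,
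$$d_k/w_k\le\Lambda-\ell_k\le\Lambda-\ell_j+Ng=d_j/w_j+Ng.$$

(d) Suppose a nonempty set $J$ deviates from a balanced $\ell$ to $\ell'$ and all its members gain. Each member must sell strictly more. Hence $I_j(\ell')>I_j(\ell)$ and $\lambda_j(\ell')>\lambda_j(\ell)$ for all $j\in J$.

Let $j$ minimize $\ell'_j-\ell_j$ over $J$. If this minimum is at most $0$, then neither $\ell_j$ nor any difference $\ell_j-\ell_i$ has risen, so $I_j$ has not risen. Thus every member has raised its level.

Now let $j$ maximize $\ell'_j$ over $J$. This node accepts no orders from members. It accepts no more than before from its market and from non-members. So $\lambda_j(\ell')\le\lambda_j(\ell)$, a contradiction.

(e) Let $\ell$ and $\hat\ell$ be equilibria for $\alpha$ and for a report $\hat\alpha$ that differs from $\alpha$ only on $J$. Let $d$ and $\hat d$ be their deliveries. Suppose every market in $J$ is weakly better off. Since $d\le\alpha$, this gives $\hat d\ge d$ on $J$.

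Put $B:=\{j:\hat\ell_j<\ell_j\}$, $\mu:=\ell\wedge\hat\ell$, and $n_j:=I_j-\sum_kA_{jk}$. The function $n_j$ does not involve demands, and it is nonincreasing in the levels of the other nodes. Therefore $n_j(\mu)\ge n_j(\hat\ell)=\hat d_j$ on $B$, and $n_j(\mu)\ge n_j(\ell)=d_j$ off $B$. Summing,
$$\hat d(B)+d(B^c)\le\sum_js_j(\mu_j)\le\sum_js_j(\ell_j)=d(B)+d(B^c).$$
On $B\setminus J$ we have $\hat d\ge d$, because $M_j$ is nonincreasing. Hence $\hat d=d$ on $B$.

A market $j$ that is strictly better off is short under $\alpha$, and satisfies $w_j(\Lambda-\hat\ell_j)\ge\hat d_j>d_j=w_j(\Lambda-\ell_j)$. So it lies in $B$, a contradiction.

(f) Fix $h>h^*$. Mix a plan attaining $h^*$ with a small multiple of the slack plan. This gives a plan that serves all demand using orders $x'_j<\min\{C_j,hb_j\}$ for all $j$.

Suppose an equilibrium has $\max_j\ell_j>(1+N\delta)h$. Lemma 7(i) with $u=\delta h$ gives a nonempty set $B$ whose levels exceed $h$ and lie at least $\delta h$ above all others. Nothing is shipped from $B$ to other nodes. Each link $(i,j)$ entering $B$, including those with $i=0$, carries at least $p_{ij}\min\{C_j,hb_j\}$. Some such link has $p_{ij}>0$, since otherwise $P_{BB}$ would be column-stochastic, contrary to $\rho(P)<1$. Thus
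$$d(B)>\sum_{i\notin B,\,j\in B}p_{ij}x'_j\ge\alpha(B),$$
which is impossible. Let $h\downarrow h^*$. ∎

### A.3 Proof of Corollary 2

The function
$$\xi_j(t):=\min\{(1-\varepsilon)C_j,\ b_jt\}+\varepsilon C_jt/\Lambda$$
is an increasing Lipschitz bijection from $[0,\Lambda]$ to $[0,C_j]$. Read the level of node $j$ from its order as $\ell_j=\xi_j^{-1}(x_j)$. Apply (3) with $\min\{(1-\varepsilon)C_j,b_j\ell_j\}$ in place of $x_j$.

Accepted orders are then at most $p_{ij}x_j$, and own production is $s_j=p_{0j}\xi_j(\ell_j)$. The proof of Theorem 1(a) applies. In the proof of (b) we still have $d_j\le C_j$, and the argument of Lemma 7(ii) gives $d(B)\ge(1-\varepsilon)a(B)$. By (1), $\mathbf 1^\top d\ge(1-\varepsilon)V^*$. ∎

## B Proof of Theorem 3

(a) Fix $\alpha$ and put $r:=d(\alpha)$. If the true demands are $r$, the markets can jointly report $\alpha$ and all receive their peaks. Group strategy-proofness therefore forces $d(r)=r$.

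Let $q:=q(r)$. Total deliveries equal total production, so
$$\mathbf 1^\top r\le\sum_jp_{0j}q_j=\mathbf 1^\top(I-P)q.$$
Also $(I-P)q\le r$ in every coordinate. Hence $(I-P)q=r$, and $(I-P)^{-1}r=q\le C$.

For the converse, let $y:=(I-P)^{-1}(\alpha\wedge r)$. Then $0\le y\le(\alpha+Py)\wedge C$, and monotone iteration gives $y\le q(\alpha)$. The shipments $f_{ij}=p_{ij}y_j$ deliver $\alpha\wedge r$ and use the orders $q(\alpha)$. Each market receives its favorite point of $[0,r_j]$, so no report can benefit it.

(b) *The network.* Put $\theta:=1/(K^2+2)$. Stage $t=1,\dots,n$ has three tiers:

- A node $u_t$ of capacity $1$. Node $u_1$ is a pure producer, and $u_t$ for $t>1$ sources only from $v_{t-1}$.
- $K$ resellers of capacity $1$, which source only from $u_t$.
- A node $v_t$ of capacity $2/\theta$. It sources a share $(1-\theta)/K$ from each reseller of the stage and produces the share $\theta$ itself.

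The demand is $1/K$ at $v_t$ for $t<n$, and $1+1/K$ at $v_n$. One reseller in each stage, chosen below, has demand $1$. All other demands are zero.

The planner lets $u_1$ and every $v_t$ produce one unit. This serves the $n$ chosen resellers and one unit at $v_n$, so $V^*\ge n+1$.

*Equilibrium orders.* Let (4) hold. Suppose the requirement of $v_t$ is $1+1/K$, as it is for $t=n$. At capacity, $v_t$ would produce $2$, which exceeds its requirement. So it orders below capacity and receives exactly $1+1/K$.

At most one unit of this comes through $u_t$, so $\theta x_{v_t}\ge1/K$. Its order to each reseller is therefore at least $(1-\theta)/(\theta K^2)>1$. By (4), every reseller orders its capacity $1$. Then $u_t$ has requirement $K>1$ and also orders $1$. If $t>1$, it follows that $v_{t-1}$ has requirement $1+1/K$. By backward induction these statements hold at every stage, whichever resellers were chosen.

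*The loss.* Each $v_t$ delivers in full, so each $u_t$ receives $1$. Node $u_t$ has no demand, orders $1$, and sees the order $1$ from each customer. Its division of the unit is thus independent of our choice. In each stage choose a reseller that receives at most $1/K$ in this division. Total deliveries are then at most $n/K+(1+n/K)$.

(c) Let node 1 be a pure producer, with $p_{12}=p_{13}=1/2$, no other links, and $C=(1,2,2)$. For both $\alpha=(0,2,1)$ and $\alpha=(0,1,2)$ we have $V^*=3$. Attaining it requires $x=C$, and requires node 1 to ship its whole unit to the node with demand $2$. But the orders and $\alpha_1$ are the same in the two cases. ∎

## C Proof of Theorem 4

The game at time $t$ depends only on which nodes still hold stock. By the proof of Theorem 1(a), each $d_j$ and each $s_j$ is the same in all its equilibria. Production and release are both nondecreasing in $\ell_j$, so their sum $s_j$ determines each of them. The rates therefore change only when a stock runs out, which happens at most $N$ times.

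We may now choose the equilibria. When a stock runs out, the function $s_j$ of that node falls, so the current profile has $E\ge0$. We take the next equilibrium to be the limit of the iterates of $G$ from this profile. Levels are then nondecreasing in time.

Fix $T$, and let $\theta_k:=H+1/T+kg$. One of the intervals $[\theta_k,\theta_{k+1})$, for $k=0,\dots,N$, contains no level at time $0$. Let $B$ be the set of nodes above this interval, and put $T':=T/(1+NgT)$.

As in Lemma 7(ii), production in $B$ and all links entering $B$ are at capacity, and no link leaving $B$ is used. This remains true when levels in $B$ rise. So until a stock outside $B$ runs out, $E_j$ stays zero for $j\notin B$ throughout every iteration, and the levels outside $B$ do not move.

Those levels are below $H+1/T+Ng$. A node outside $B$ therefore releases stock at a rate of at most $Z_j(0)/T'$, and no stock outside $B$ runs out before $T'$. By the hypothesis on $\Lambda$, the markets outside $B$ are served in full until then.

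Let $z(t)$ be the total release rate in $B$. Summing the balance equations gives
$$\mathbf 1^\top d(t)=\alpha(B^c)+a(B)+z(t)\quad(t<T'),\qquad \mathbf 1^\top d(t)\ge z(t)\quad(t\ge T').$$
Each node of $B$ releases at a rate of at least $Z_j(0)/T$ until it is empty. Hence $\int_0^Tz(t)\,dt=\sum_{j\in B}Z_j(0)$, and
$$\int_0^T\mathbf 1^\top d(t)\,dt\ge T'\big[\alpha(B^c)+a(B)\big]+\sum_{j\in B}Z_j(0).$$
Inside $B$, the planner can deliver only the initial stock and what enters $B$. So
$$V^*(T)\le T\big[\alpha(B^c)+a(B)\big]+\sum_{j\in B}Z_j(0),$$
and the claim follows. ∎

## D Proof of Theorem 5

Let $e$ range over the links and the markets. Define the spreads $\sigma_{ik}:=r_k-\ell_i$ and $\sigma_j:=\Lambda\nu_j-\ell_j$, which are affine in $r$. The accepted quantity on $e$ is $y_e=h_e(\sigma_e)$, where $h_e$ is continuous, nondecreasing and piecewise linear. It is zero on $(-\infty,0]$. On $[1,\infty)$ it equals $a_{ik}$ for a link and $\min\{\alpha_j,C_j\}$ for a market. By (6), every plan has $d_j\le C_j$, so these values bound the corresponding coordinates of every plan.

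*Step 1: a potential.* Let
$$\Phi(r):=\sum_e\int_0^{\sigma_e(r)}h_e(u)\,du.$$
This function is nonnegative and continuously differentiable, with $\partial\Phi/\partial r_k=I_k-\gamma_k\lambda_j$ for $k\in\mathcal K_j$. It is quadratic on each of finitely many polyhedra. A quadratic function that is bounded below on a nonempty polyhedron attains its infimum there (Frank and Wolfe 1956). So $\Phi$ attains its minimum over $r\ge0$. It also attains its minimum over the levels of any one node, with the others fixed.

At either kind of minimum, the derivatives in the free coordinates vanish. This is clear if $r_k>0$. If $r_k=0$, the derivative is nonnegative by minimality, and nonpositive because $I_k=0$.

*Step 2: equilibria.* Call node $j$ balanced if $I_k=\gamma_k\lambda_j$ for all $k\in\mathcal K_j$. By Step 1, each node has a balanced choice against any levels of the others, and some profile balances all nodes.

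A balanced choice maximizes sales. Larger sales would need a larger $I_k$, and hence a larger $r_k$, for every $k\in\mathcal K_j$. That raises $\ell_j$, which cannot raise $\lambda_j$. Unbalanced choices have $L_j>0$. So the Nash equilibria are exactly the profiles with $\nabla\Phi=0$, and their accepted quantities satisfy (6).

For two equilibria $r$ and $r'$,
$$0=(\nabla\Phi(r)-\nabla\Phi(r'))^\top(r-r')=\sum_e\big(h_e(\sigma_e)-h_e(\sigma'_e)\big)(\sigma_e-\sigma'_e).$$
Every term is nonnegative, so every term vanishes and $y=y'$.

*Step 3: optimality.* This is an exact-regularization argument in the manner of Mangasarian and Meyer (1979), made uniform in $C$ and $\alpha$. Let $W$ be the subspace defined by (6), and write $z^d$ for the market coordinates of $z\in W$. The definition of $\ell_j$ makes the level terms cancel, so
$$\sum_e\sigma_ez_e=\Lambda\,\nu^\top z^d\qquad\text{for all }z\in W.\tag{7}$$

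An *elementary vector* of $W$ is a nonzero vector of minimal support. Up to scaling there are finitely many. Every nonzero $\bar z\in W$ is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $\bar z$ (Rockafellar 1969). Let $\Lambda_0$ be the maximum of $\|z\|_1/\nu^\top z^d$ over elementary $z$ with $\nu^\top z^d>0$, or $0$ if there is none. It depends only on the links, $\gamma$ and $\nu$.

Suppose a plan $y^*$ has a higher value than the equilibrium plan $y$. The decomposition of $y^*-y$ then contains an elementary $z$ with $\nu^\top z^d>0$. If $z_e>0$, then $y_e<y^*_e\le h_e(1)$, so $\sigma_e<1$. If $z_e<0$, then $y_e>0$, so $\sigma_e>0$. By (7), $\Lambda\,\nu^\top z^d\le\|z\|_1$, which contradicts $\Lambda>\Lambda_0$. ∎

## E Scope and Open Questions

**Remark 1.**

(i) As in the capacity allocation literature, nodes choose their orders freely and comply with the allocation rule. Enforcement requires that a node's level be verifiable by its trading partners. Mixed equilibria are not treated.

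(ii) In Sanabria (2026), a node that does not supply itself cannot change its requirement, so maximizing Newsvendor profit and minimizing Newsvendor cost coincide. Under the uphill rule they differ when demand is random. Assumption 1 covers the cost criterion in general, and the profit criterion when demand is deterministic.

(iii) Theorem 4 does not cover firms that plan ahead to buy at a high level and resell later at a low one.

(iv) Theorems 1 and 4 hold with physical shortfalls off equilibrium, whereas our proof of Theorem 5 needs binding acceptances. We do not know whether that assumption can be removed, and $\Lambda_0$ may be large.
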